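# Spectrally-Normalized Margin Bounds Without Width or Depth Factors in the Leading Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectrally-normalized margin bounds control the generalization error of a ReLU network by $B^2\Phi(w)/\gamma^2$ times a factor depending on the architecture. Here $\Phi(w)$ is the spectral complexity, $B$ the input radius and $\gamma$ the margin. For depth $d$, width $h$ and $K$ classes, Yi, Jin, Huang and Jin obtain the factor $d^2h^2$ and also state a bound with factor $d^2K$. We replace the factor by $1+\mu$, up to logarithms and an additive term that involves neither the margin nor the width. The quantity $\mu$ is the squared norm of the normalized weights attached to the hidden units that a training input brings close to the kink of the ReLU. For bounded $\mu$, the leading term is $B^2\Phi(w)/\gamma^2$ itself. It is linear in the stable ranks and quadratic in the inverse margin, whereas Shamir's recent width-free bound is quadratic and quartic in them. We also prove that $1+\mu$ cannot be replaced by $(1+\mu)^{1-\alpha}$ for any $\alpha>0$. In particular, the factor $d^2K$ is not valid for all ReLU networks.

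## I. Introduction

Neural networks often generalize with far fewer examples than parameters. Margin bounds address this by measuring the size of the weights relative to the confidence of the predictions. For a linear classifier, the sample complexity is $B^2\|w\|_2^2/\gamma^2$ in every dimension. For a deep network, the natural counterpart of $\|w\|_2^2$ is the spectral complexity

$$\Phi(w)=\prod_{l=1}^d\|W_l\|_2^2\;\sum_{l=1}^d r_l,\qquad r_l=\frac{\|W_l\|_F^2}{\|W_l\|_2^2},$$

where $r_l$ is the stable rank of layer $l$.

PAC-Bayesian analyses arrive at $\Phi(w)$ by comparing the network with a random perturbation of itself. Controlling that perturbation costs additional powers of the width and the depth. This paper asks when those powers can be removed, and what must replace them otherwise.

### A. Related Works

Write $\Gamma=B\prod_l\|W_l\|_2/\gamma$ and $R=\sum_l r_l$, so that $B^2\Phi(w)/\gamma^2=R\Gamma^2$. We omit logarithms in this discussion.

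Neyshabur, Bhojanapalli and Srebro [2] proved a margin bound with complexity $d^2hR\Gamma^2$. Bartlett, Foster and Telgarsky [3] use $(2,1)$-norms, which can grow with the width while $R$ stays fixed. Yi, Jin, Huang and Jin [1] optimize anisotropic Gaussian posteriors against a sensitivity matrix. Their Theorem 1 has complexity $d^2h^2R\Gamma^2$, and their Theorem 2 states $d^2KR\Gamma^2$.

Golowich, Rakhlin and Shamir [4] avoid the width at the price of a product of Frobenius norms. Daniely and Granot treat smooth activations at fixed depth [6], and Lipschitz activations at depth two [7]. The closest result to ours is due to Shamir [5]. For scalar outputs and arbitrary 1-Lipschitz activations, it gives the width-free sample complexity $\Gamma^4\sum_l r_lr_{l+1}$.

Other bounds use the behavior of the network on the sample. Nagarajan and Kolter [8] pay for the inverse of the smallest pre-activation. Wei and Ma [9] use an all-layer margin, and Muthukumar and Sulam [10] use units that remain inactive under perturbation. These works can improve on the product of spectral norms, which we retain. Our concern is the factor that multiplies it.

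### B. Motivation and Contributions

**Motivation.** The low-rank bound of [1] rests on an appealing observation: a linearized network responds to weight noise in few directions. A ReLU network departs from its linearization only at units that change sign. This suggests charging the bound for those units alone. To be independent of the width, the charge should depend on the weights those units carry rather than on their number.

**Contributions.**

1. **A leading term with no architectural factor.** Theorem 1 has complexity $(1+\mu)R\Gamma^2+(dR/s)^2$. Here $\mu$ bounds the total squared weight of the units within relative distance $s$ of the kink, and it is measured on the training sample only.
2. **A nearly matching lower bound.** Theorem 2 shows that order $(1+\mu)^{1-\alpha}R\Gamma^2$ examples are necessary, for every $\alpha>0$ and throughout $0\le\mu\le R$, once $\Gamma$ is at least a constant multiple of $R$.
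3. **A perturbation bound that separates linear and nonlinear effects.** We construct a posterior whose linearly propagated noise does not accumulate with depth. Its remaining squared error is proportional to $1+\mu$ (Lemma 3).

Several ingredients come from earlier work. Sampling units by their row and column norms, splitting the singular values at $1/2$, and telescoping the norm lost by successive layers appear in [5]. Randomly chosen precision levels appear in [7] and in unbiased multilevel Monte Carlo [11]. Transferring a stability condition from training to test inputs is the theme of [8]. The lower bound uses the classical local decoding of Reed–Muller codes along lines [14].

Section II fixes notation. Section III constructs the posterior, Section IV states the bounds, and Section V concludes. The proofs are in the appendix.

## II. Preliminaries

**Notation.** Unmarked norms are Euclidean for vectors and spectral for matrices. The standard basis vectors are $e_j$. Constants in $O(\cdot)$ are universal.

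Inputs lie in $\mathcal X=\{x\in\mathbb R^n:\|x\|\le B\}$ and labels in $\{1,\dots,K\}$, with $K\ge2$. A network is

$$f_w(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x)),$$

where $\phi$ is the ReLU, $d\ge2$, and each $W_l$ is nonzero with at most $h$ rows. Thus $d\le R\le dh$. The sample consists of $m\ge8$ independent examples from a distribution $\mathcal D$.

### A. Norm-based Bounds

**Margin loss.** The margin of $(x,y)$ is $f_w(x)[y]-\max_{j\ne y}f_w(x)[j]$. We write $L_0(f_w)$ for the probability under $\mathcal D$ that it is at most $0$. We write $\hat L_\gamma(f_w)$ for the fraction of the sample on which it is at most $\gamma$.

**Spectral normalization.** Put $\bar W_l=W_l/\|W_l\|$. The normalized pre-activations are

$$p_1=\bar W_1x/B,\qquad p_{l+1}=\bar W_{l+1}\phi(p_l).$$

Then $\|p_l\|\le1$ and $p_d=f_w(x)/(\gamma\Gamma)$. The *size* $c_{l,j}\ge0$ of unit $j$ in layer $l$ is defined by

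$$c_{l,j}^2=\|\bar W_l^Te_j\|^2+\|\bar W_{l+1}e_j\|^2,$$

with the second term omitted for $l=d$. We have $|p_{l,j}|\le c_{l,j}$, and $\sum_jc_{l,j}^2=r_l+r_{l+1}$ for $l<d$. Hidden units of size zero may be deleted. The *mass* of a set of units is the sum of their squared sizes.

**Kink mass.** For $s>0$, define

$$\mu_s(x)=\sum_{l=2}^{d-1}\sum_j c_{l,j}^2\,\mathbf 1\big(|p_{l,j}|\le s\,c_{l,j}\big).\tag{1}$$

The first hidden layer is not counted. Let $\hat L_{\gamma,s,\mu}(f_w)$ be the fraction of training examples that have margin at most $\gamma$ or satisfy $\mu_s(x)>\mu$.

### B. Proof Techniques

**PAC-Bayesian inequality.** Fix a prior $P$ and a loss with values in $[0,1]$. With probability at least $1-\delta$, the population and empirical losses of every posterior $Q$ satisfy

$$L(Q)\le\hat L(Q)+\sqrt{2\hat L(Q)\,\epsilon_Q}+2\epsilon_Q,\qquad \epsilon_Q=\frac{D_{\rm KL}(Q\|P)+\ln(2\sqrt m/\delta)}{m}.\tag{2}$$

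This is the standard relaxation of the binary relative entropy bound in [12].

**Matrix Chernoff inequality** [13, Theorem 1.1]. If $Z_a\in\mathbb R^N$ are independent, $\|Z_a\|\le\beta$, and $\sum_a\mathbb EZ_aZ_a^T=I$, then

$$\mathbb P\Big(\Big\|\sum_aZ_aZ_a^T\Big\|>2\Big)\le N(e/4)^{1/\beta^2}.\tag{3}$$

**Accumulation of errors.** Start at $0$ and apply, in any order, maps $t\mapsto\sqrt{t^2+\alpha_i}$ and $t\mapsto t+\beta_i$ with $\alpha_i,\beta_i\ge0$. The result is at most

$$\Big(\sum_i\alpha_i\Big)^{1/2}+\sum_i\beta_i,\tag{4}$$

because $\sqrt{(t+\beta)^2+\alpha}\le\sqrt{t^2+\alpha}+\beta$.

## III. A Sketching Framework

Our posterior is a distribution over *sketches*, which are randomized predictors whose dimensions do not involve the width. It is based on the identity $\phi(t)=t+\phi(-t)$. The linear term is carried through the layers by a state vector, and only the correction $\phi(-t)$ is sampled. Sampling noise therefore enters at inactive units. These are the units where a backpropagated vector loses norm, so the noise variances telescope.

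In this section and in Appendices A–D, $W_l$ stands for $\bar W_l$.

Put $\Lambda=\ln(10^4Km^2)$ and $C_1=10^5$. Given $v,\theta\in(0,1]$, let $T$ be the least nonnegative integer with

$$8(T+1)2^{-T}\sqrt{2dR}\le\sqrt v,\tag{5}$$

and set

$$V=\big(C_1+125(T+1)\big)v,\qquad J=5\sqrt d\,2^Tv.$$

We assume throughout that

$$R/v\le m,\qquad VR\le1,\qquad v\le\theta^2.\tag{6}$$

The first condition alone gives $dR/v\le m^2$. By the minimality of $T$, it follows that

$$T+1=O(\Lambda),\qquad V=O(\Lambda v),\qquad J=O\big(\Lambda d\sqrt{Rv}\big).\tag{7}$$

### A. The Posterior

*1) Sampling units.* Each hidden layer $l$ has $N_l=\lceil2(r_l+r_{l+1})/v\rceil$ *slots*. For $0\le k\le T$, a slot receives level $k$ and unit $j$ with probability $4^{-k}c_{l,j}^2/(vN_l)$. With the remaining probability it is empty.

Each layer $2\le l<d$ also has $N_l$ *probes*. A probe receives unit $j$ with probability $c_{l,j}^2/N_l$ and is otherwise empty. All these choices are independent. Note that $\sum_lN_l\le5R/v$.

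*2) Truncation.* Obtain $W_{l+1}^{(k)}$ from $W_{l+1}$ by setting to zero each entry $(i,j)$ whose magnitude exceeds $\sqrt d\,2^{T-k}c_{l+1,i}c_{l,j}$. Let $M_l$ have one column per slot of layer $l$. The column of a slot of type $(k,j)$ is

$$2^k\sqrt v\;W_{l+1}^{(k)}e_j/c_{l,j},$$

and the column of an empty slot is zero.

*3) The linear part.* Let the columns of $U_l$ be the orthonormal right singular vectors of $W_{l+1}$ with singular values above $1/2$. Their number $\nu_l$ satisfies $1\le\nu_l\le4r_{l+1}$. Define

$$A_1=W_1,\qquad A_{l+1}=\big[\sqrt2\,W_{l+1}(I-U_lU_l^T)A_l,\;\;W_{l+1}U_l,\;\;M_l\big].\tag{8}$$

A column index is *principal* if it entered through a middle block at some stage. Otherwise it is *ordinary*.

*4) Stored data.* A *copy of a vector $a$ at tolerance $\tau$* is a draw from $\mathcal N\big(a,\tau^2I/(2C_1\Lambda)\big)$. Using independent Gaussian noise throughout, the sketch stores:

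- the level of each slot, and which slots and probes are empty;
- for a slot $(k,j)$ of layer $l$, a copy of $A_l^Te_j/c_{l,j}$ at tolerance $2^{-k}$ and, if $k\ge1$, another at tolerance $2^{-(k-1)}$;
- for a probe at unit $j$ of layer $l$, a copy of $A_l^Te_j/c_{l,j}$ at tolerance $\theta$;
- for each class $i$, a copy of $A_d^Te_i$ at tolerance $\sqrt v$;
- for each $l<d$, a matrix $G_l$ equal to $U_l^TA_l$ plus entrywise Gaussian noise, of variance $v$ in ordinary columns and $v/d$ in principal columns.

The unit indices $j$ are not stored.

### B. Evaluating a Sketch

The sketch maintains a state $\zeta_l$, starting from $\zeta_1=x/B$. To *read* a copy belonging to layer $l$ is to take its inner product with $\zeta_l$.

Let $\psi(t)=\min\{\phi(-t),2\}$. A slot of level $k$, with readings $t_k$ and $t_{k-1}$ at its two tolerances, computes

$$\Delta=\psi(t_k+2^{1-k})-\psi(t_{k-1}+2^{2-k}).\tag{9}$$

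The second term is omitted when $k=0$. Let $z_l$ collect the values $2^k\sqrt v\,\Delta$, with zero for empty slots. The next state is

$$\zeta_{l+1}=\big(\zeta_l/\sqrt2,\;G_l\zeta_l,\;z_l\big).\tag{10}$$

The sketch returns its $K$ class readings. It also returns the number $F$ of nonempty probes whose reading lies in $[-3\theta,3\theta]$.

For the analysis, put $\hat p_l=A_l\zeta_l$ and $\eta_l=(G_l-U_l^TA_l)\zeta_l$. Given the earlier layers, $\eta_l$ has law $\mathcal N(0,\sigma_l^2I)$, where

$$\sigma_l^2=v\big(\|\zeta_l^{\rm ord}\|^2+\|\zeta_l^{\rm pr}\|^2/d\big).$$

The superscripts select the ordinary and principal coordinates.

The *ideal run* on $x$ uses the same randomness, with two modifications. A reading error larger in magnitude than its tolerance is replaced by zero. The noise $\eta_l$ is replaced by zero if $\sum_{k\le l}\sigma_k^2>C_1v$. From now on, $\zeta_l,\hat p_l,\eta_l,z_l$ and $F$ refer to the ideal run.

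### C. Complexity and Accuracy

**Lemma 1.** *There is a prior depending only on $n,K,m$ and $(d,T,v,\theta,(N_l,\nu_l)_{l<d})$ from which the law of the sketch has KL divergence $O(\Lambda^3R/v)$.*

**Lemma 2.** *For every $x\in\mathcal X$, the actual and ideal runs agree with probability at least $0.96$. Moreover, $\mathbb E\|\hat p_l-p_l\|^2\le4VR$ for every $l$.*

**Lemma 3.** *Suppose in addition that*

$$\max\big\{2\Lambda J,\;\Lambda\sqrt V,\;2\sqrt{dVR}\big\}\le\theta.\tag{11}$$

*Then, for every $x\in\mathcal X$ and every class $i$,*

$$\mathbb E(\hat p_{d,i}-p_{d,i})^2\le32V\big(1+\mu_\theta(x)\big).\tag{12}$$

*Furthermore, $\mathbb EF\le\mu_{5\theta}(x)+1$. If $a\ge1$ and $\mu_\theta(x)\ge300a$, then $\mathbb P(F\ge100a)\ge0.97$.*

The proofs are in Appendices A–C. By Lemma 3, a sketch is accurate where the kink mass is small and detects the inputs where it is large. This is why no assumption on test inputs is needed.

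## IV. Generalization Bounds

### A. Upper Bound

**Theorem 1.** *For every distribution $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds simultaneously for all ReLU networks of all depths and widths, and all $\gamma>0$, $s\in(0,1]$ and $\mu\ge0$:*

$$L_0(f_w)\le\hat L_{\gamma,s,\mu}(f_w)+O\Big(\sqrt{\hat L_{\gamma,s,\mu}(f_w)\,\epsilon}+\epsilon\Big),\qquad\epsilon=\frac{\mathcal C\ln^8(mK)+\ln(1/\delta)}{m},$$

*where*

$$\mathcal C=(1+\mu)\,\frac{B^2\Phi(w)}{\gamma^2}+\Big(\frac{dR}{s}\Big)^2.\tag{13}$$

*On the same event, the inequality also holds with $\hat L_\gamma$ in place of $\hat L_{\gamma,s,\mu}$ and with $\mathcal C=R\,B^2\Phi(w)/\gamma^2$.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *On the event of Theorem 1, if $\mu_s(x)\le2$ for every training input, then*

$$L_0(f_w)\le\hat L_\gamma(f_w)+O\left(\sqrt{\frac{\big(B^2\Phi(w)/\gamma^2+d^2R^2/s^2\big)\ln^8(mK)+\ln(1/\delta)}{m}}\right).$$

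*Proof.* Take $\mu=2$. The claim is trivial if $\epsilon>1$, and otherwise $\epsilon\le\sqrt\epsilon$. ∎

**Remark 1.** The table compares complexities, without logarithms.

| Result | Complexity |
|---|---|
| Yi et al. [1, Theorem 1] | $d^2h^2R\,\Gamma^2$ |
| Neyshabur et al. [2] | $d^2hR\,\Gamma^2$ |
| Shamir [5] | $\sum_lr_lr_{l+1}\,\Gamma^4$ |
| Theorem 1 | $(1+\mu)R\,\Gamma^2+(dR/s)^2$ |

If $\mu=O(1)$ and $\Gamma\ge d\sqrt R/s$, the last row is $O(R\Gamma^2)$. For layers of comparable stable rank $r$, this improves on [5] by a factor $r\Gamma^2$. It is also smaller, by $d^2K$, than the expression stated in [1, Theorem 2].

The last sentence of Theorem 1 is a fallback that does not involve the kink mass. Since $R\le dh$, it improves the complexity in [1, Theorem 1] by a factor $dh$ for every network, up to logarithms. The bound of [5] can still be smaller than ours when $\Gamma$ is small, and it covers other activations.

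**Remark 2.** The scale $s$ need not shrink as the width grows. Any number of units may lie exactly at the kink, provided their mass is bounded. Splitting a hidden unit into $t$ copies, with incoming and outgoing weights divided by $\sqrt t$, leaves $R$, $\Gamma$ and $\mu_s$ unchanged.

For example, suppose the ratios $p_{l,j}/c_{l,j}$ do not cluster at zero, in the sense that $\mu_s(x)\le1+\varrho Rs$ for all $s$ and all training inputs, with $\varrho\ge1$. Taking $s=1/(\varrho R)$ gives complexity $O\big(B^2\Phi(w)/\gamma^2+d^2\varrho^2R^4\big)$ at every width.

### B. Lower Bound

**Theorem 2.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. Let $R_0\ge4$, $0\le\mu\le R_0$, $\Gamma_0\ge204R_0$, and*

$$m\le c_\alpha(1+\mu)^{1-\alpha}R_0\Gamma_0^2.$$

*There is a distribution, with $K=2$ and a suitable input dimension, such that with probability at least $0.9$ some ReLU network of depth at most three satisfies, at $\gamma=1$,*

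$$R\le R_0,\qquad\Gamma\le\Gamma_0,\qquad\hat L_{\gamma,1,\mu}(f_w)=0,\qquad L_0(f_w)\ge\tfrac12.$$

*Proof.* See Appendix E. ∎

**Remark 3.** For these networks, (13) with $s=1$ is $O((1+\mu)R_0\Gamma_0^2)$. Hence none of the exponents of $1+\mu$, $R$ and $\Gamma$ in the leading term can be lowered. For bounded $\mu$, the two theorems match up to logarithms.

**Remark 4.** Take $\mu=R_0$, $\alpha=1/2$, $\Gamma_0=204R_0$, and the largest admissible $m$. As $R_0\to\infty$, the gap allowed by [1, Theorem 2] tends to zero, while the actual gap is at least $1/2$. That statement therefore fails for general ReLU networks. Its proof discards a Taylor remainder and builds the posterior from a Jacobian that varies with the input. Theorem 1 shows that its dependence on $\Phi(w)$ is nevertheless correct at small normalized margins when the kink mass is bounded.

## V. Conclusion

At small normalized margins, the factor multiplying $B^2\Phi(w)/\gamma^2$ can be taken to be $1+\mu$, and its exponent is optimal. Width and depth do not appear in this leading term, and the number of classes enters only logarithmically.

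We have not optimized the logarithms or the term $(dR/s)^2$. That term can dominate when the hidden activations are much smaller than the product of spectral norms permits, since $s$ must then be small. The residual and weight-sharing refinements of [1] are not treated here.

## VI. Appendix

### A. Proof of Lemma 1

*1) Truncation error.* Write $W=W_{l+1}$ and $L=\sqrt d\,2^{T-k}$. Every deleted entry has magnitude at most $W_{ij}^2/(Lc_{l+1,i}c_{l,j})$. For unit vectors $f,g$, summing over the nonzero entries gives

$$|f^T(W-W^{(k)})g|\le\frac1L\sum_{i,j}\frac{|f_iW_{ij}|}{c_{l+1,i}}\cdot\frac{|g_jW_{ij}|}{c_{l,j}}\le\frac1L.$$

The last step is Cauchy–Schwarz, since the sizes dominate the row and column norms. Thus

$$\|W_{l+1}-W_{l+1}^{(k)}\|\le2^{k-T}/\sqrt d,\qquad\|W_{l+1}^{(k)}\|\le2.\tag{14}$$

*2) Second moments.* The expected number of slots of type $(k,j)$ is $4^{-k}c_{l,j}^2/v$. Hence $\mathbb EM_lM_l^T=\sum_kW^{(k)}W^{(k)T}$. With $\Sigma_l=\mathbb EA_lA_l^T$ and $\Pi=U_lU_l^T$, (8) gives

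$$\Sigma_{l+1}=2W(I-\Pi)\Sigma_l(I-\Pi)W^T+W\Pi W^T+\sum_kW^{(k)}W^{(k)T}.$$

Since $\|W(I-\Pi)\|\le1/2$, we have $\|\Sigma_{l+1}\|\le\|\Sigma_l\|/2+5(T+1)$. Row $i$ of each of $W$ and $W^{(k)}$ has norm at most $c_{l+1,i}$. Therefore

$$\|\Sigma_l\|\le10(T+1),\qquad\mathbb E\|A_l^Te_j\|^2\le22(T+1)c_{l,j}^2.\tag{15}$$

*3) KL divergence.* The prior chooses the levels and emptiness marks uniformly. It draws each copy with mean zero and the variance prescribed by its tolerance. It draws the entries of $G_l$ from $\mathcal N(0,v)$ in ordinary columns and from $\mathcal N(0,1)$ in principal columns.

By convexity, the divergence is at most the expectation of the divergence conditional on all slot and probe types. Under this conditioning, the stored arrays are independent Gaussians. A copy of $a$ at tolerance $\tau$ costs $C_1\Lambda\|a\|^2/\tau^2$. The types in layer $l$ are independent of $A_l$, so (15) gives the following expected costs.

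- The marks cost at most $\sum_lN_l\ln(2T+4)=O(\Lambda R/v)$.
- The slots cost $\sum_{l,k,j}(4^{-k}c_{l,j}^2/v)\cdot O(4^k\Lambda^2)=O(\Lambda^3R/v)$.
- The probes and class copies cost $O(\Lambda^2R/\theta^2+\Lambda^2r_d/v)$.
- The matrices $G_l$ cost at most
$$\sum_l\frac{\mathbb E\|U_l^TA_l\|_F^2}{2v}+\frac12\Big(\sum_l\nu_l\Big)^2\ln\frac dv=O(\Lambda R/v+\Lambda R^2).$$

By (6), $R\le1/v$ and $1/\theta^2\le1/v$. The total is $O(\Lambda^3R/v)$. ∎

### B. Proof of Lemma 2

Fix $x$. Let $\mathbb E_l$ denote expectation conditional on all randomness in layers before $l$. This conditioning determines $A_l$, $\zeta_l$ and $\hat p_l$.

*1) One slot.* Consider a slot $(k,j)$ and put $t=\hat p_{l,j}/c_{l,j}$. In the ideal run, the first argument of $\psi$ in (9) lies in $t+2^{-k}[1,3]$. The second lies in $t+2^{-k}[2,6]$. Since $\psi$ is 1-Lipschitz, bounded by $2$, and zero on $[0,\infty)$,

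$$|\Delta|\le5\cdot2^{-k},\qquad\text{and}\qquad\Delta=0\ \text{ unless }\ 2^{-k}\le\psi(t).\tag{16}$$

The slot contributes $X=4^kv\,\Delta\,W_{l+1}^{(k)}e_j/c_{l,j}$ to $M_lz_l$. By (16) and the truncation rule,

$$\|X\|\le J,\qquad|X_i|\le Jc_{l+1,i}.\tag{17}$$

The slots of a layer are conditionally independent. Summing over types shows that, for any set $I$ of units and any fixed vector $g$,

$$\sum_{\rm slots}\mathbb E_l\big[\langle g,X\rangle^2\mathbf 1(j\in I)\big]\le25v\sum_{k=0}^T\ \sum_{j\in I:\ \hat p_{l,j}<0}\langle g,W_{l+1}^{(k)}e_j\rangle^2.\tag{18}$$

Define $\rho_{l,j}=c_{l,j}\psi(\hat p_{l,j}/c_{l,j})$. Summing a geometric series in (16) gives

$$\mathbb E_l\|z_l\|^2\le\sum_jc_{l,j}^2\sum_{k:\ 2^{-k}\le\rho_{l,j}/c_{l,j}}25\cdot4^{-k}\le34\|\rho_l\|^2.\tag{19}$$

*2) One layer.* By (8) and (10),

$$\hat p_{l+1}=W_{l+1}\hat p_l+W_{l+1}U_l\eta_l+M_lz_l.$$

Let $\delta_k$ be the vector whose $j$-th entry is $c_{l,j}$ times the conditional mean of $\Delta$ for type $(k,j)$. Then

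$$\mathbb E_l[M_lz_l]=\sum_kW_{l+1}^{(k)}\delta_k,\qquad\|\delta_k\|\le5\cdot2^{-k}\sqrt{r_l+r_{l+1}}.$$

A reading of unit $j$ at tolerance $2^{-k}$ has the same conditional law at levels $k$ and $k+1$. The means in (9) therefore telescope, and $|\sum_k\delta_{k,j}-\rho_{l,j}|\le3\cdot2^{-T}c_{l,j}$. Together with (14), this gives

$$\hat p_{l+1}=W_{l+1}\tilde\phi(\hat p_l)+b_l+W_{l+1}U_l\eta_l+\xi_l.\tag{20}$$

Here $\tilde\phi(\hat p_l)=\hat p_l+\rho_l$ and $\xi_l=M_lz_l-\mathbb E_l[M_lz_l]$. The bias $b_l$ is determined by the earlier layers, and by (5),

$$\|b_l\|\le\beta_l:=8(T+1)2^{-T}\sqrt{r_l+r_{l+1}},\qquad\sum_l\beta_l\le\sqrt v.$$

The last two terms of (20) are conditionally centered and independent. By (18) and the definition of the ideal run, their sum has conditional second moment at most $Vr_{l+1}$.

In coordinate $j$, the map $\tilde\phi$ is nondecreasing and 1-Lipschitz, and it equals $\phi$ on $[-2c_{l,j},\infty)$. In particular, $\tilde\phi(p_l)=\phi(p_l)$. Thus $\varepsilon_l^2=\mathbb E\|\hat p_l-p_l\|^2$ satisfies

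$$\varepsilon_1=0,\qquad\varepsilon_{l+1}^2\le(\varepsilon_l+\beta_l)^2+Vr_{l+1}.$$

By (4), $\varepsilon_l\le\sqrt{VR}+\sqrt v\le2\sqrt{VR}$.

*3) The state stays bounded.* Whenever $\rho_{l,j}>0$, we have $\rho_{l,j}\le-\hat p_{l,j}$. Hence $\|\tilde\phi(\hat p_l)\|^2\le\|\hat p_l\|^2-\|\rho_l\|^2$, and (20) gives

$$\mathbb E_l\|\hat p_{l+1}\|^2\le(1+\beta_l)\big(\|\hat p_l\|^2-\|\rho_l\|^2\big)+2\beta_l+Vr_{l+1}.$$

Put $\pi_l=\prod_{k<l}(1+\beta_k)\le e$. Then

$$S_l=\frac{\|\hat p_l\|^2}{\pi_l}+\sum_{k<l}\frac{\|\rho_k\|^2}{\pi_k}+\sum_{k=l}^{d-1}(2\beta_k+Vr_{k+1})$$

is a nonnegative supermartingale with $S_1\le4$. By (19), $\mathbb E\sum_l\|z_l\|^2\le34\cdot4e\le370$. Also, $\mathbb E\sum_l\|\eta_l\|^2\le4RC_1v\le4$.

By the maximal inequality for nonnegative supermartingales and Markov's inequality, with probability at least $0.97$,

$$\max_l\|\hat p_l\|\le33,\qquad\sum_l\|z_l\|^2\le37000,\qquad\max_l\|\eta_l\|\le20.$$

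On this event the middle block of (10), which equals $U_l^T\hat p_l+\eta_l$, has norm at most $53$. The factor $1/\sqrt2$ in (10) then gives

$$\max_l\|\zeta_l^{\rm pr}\|^2\le2\cdot53^2,\qquad\sum_l\|\zeta_l^{\rm ord}\|^2\le2\cdot37001.$$

Consequently, $\|\zeta_l\|^2\le C_1$ for all $l$ and $\sum_l\sigma_l^2\le C_1v$. No $\eta_l$ is replaced.

*4) Agreement of the runs.* The Gaussian noise in a copy is independent of the state against which it is read. When that state has squared norm at most $C_1$, the error exceeds its tolerance with probability at most $2e^{-\Lambda}$. There are at most $15m+K$ readings, and $2(15m+K)e^{-\Lambda}<0.01$.

With probability at least $0.96$, the ideal run therefore makes no replacement. In that case it coincides with the actual run. ∎

### C. Proof of Lemma 3

*1) Classification of units.* In layers $2,\dots,d-1$, call a unit

- *off* if $p_{l,j}<-\theta c_{l,j}$, and *on* otherwise;
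- *critical* if $|p_{l,j}|\le\theta c_{l,j}$;
- *displaced* if $|\hat p_{l,j}-p_{l,j}|>\theta c_{l,j}$.

Critical units are on. In layer $1$, call a unit off if $p_{1,j}<0$, and on otherwise. Only displacement is random. By Lemma 2 and (11),

$$\mathbb E[\text{mass of the displaced units}]\le4dVR/\theta^2\le1.\tag{21}$$

Let $D_l$ be the coordinate projection onto the on units. Split each slot contribution according to whether its unit is off or on, and center the two parts separately. This gives $\xi_l=\xi_l^{\rm off}+\xi_l^{\rm on}$. Define the linear noise $u_l$ and the remainder $q_l$ by

$$u_1=0,\qquad u_{l+1}=W_{l+1}D_lu_l+W_{l+1}U_l\eta_l+\xi_l^{\rm off},\qquad q_l=\hat p_l-p_l-u_l.$$

*2) The linear noise does not grow with depth.* Fix $l\ge2$ and a unit $i$, and write $c=c_{l,i}$. Define the deterministic vectors $g_l=e_i$ and $g_t=D_tW_{t+1}^Tg_{t+1}$ for $t<l$. Then $\|g_t\|\le\|W_{t+1}^Tg_{t+1}\|\le c$ for $t<l$, and

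$$u_{l,i}=\sum_{t<l}\big\langle g_{t+1},\,W_{t+1}U_t\eta_t+\xi_t^{\rm off}\big\rangle.$$

This is a sum of martingale differences. The conditional variances of its Gaussian terms total at most $C_1vc^2$. By (18), those of its slot terms total at most

$$25v\sum_{k=0}^T\sum_{t<l}\big\|(I-D_t)W_{t+1}^{(k)T}g_{t+1}\big\|^2.\tag{22}$$

For each $k$, the summand with $t=l-1$ is at most $c^2$. For $t<l-1$, (14) bounds the summand by

$$2\|(I-D_t)W_{t+1}^Tg_{t+1}\|^2+\frac{2c^2}{d}\le2\big(\|g_{t+1}\|^2-\|g_t\|^2\big)+\frac{2c^2}{d}.$$

The differences telescope, so the inner sum in (22) is at most $5c^2$. The total conditional variance is thus at most $Vc^2$ almost surely. In particular,

$$\mathbb Eu_{l,i}^2\le Vc_{l,i}^2.\tag{23}$$

For a hidden unit we also need a tail estimate. By (17), each centered slot term has magnitude at most $2Jc$. Take $\lambda=\pm\Lambda/(\theta c)$, so that $2Jc|\lambda|\le1$ by (11). Use $e^t\le1+t+t^2$ on $[-1,1]$ for the slot terms, and the exact moment generating function for the Gaussian terms. The resulting exponential supermartingale gives

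$$\mathbb Ee^{\lambda u_{l,i}}\le e^{\lambda^2Vc^2}\le e.$$

Since $t^2e^{-\Lambda t}\le e^{-\Lambda}$ for $t\ge1$, it follows that

$$\mathbb E\big[u_{l,i}^2\,\mathbf 1(|u_{l,i}|>\theta c_{l,i})\big]\le2e^{1-\Lambda}c_{l,i}^2.\tag{24}$$

*3) The remainder.* Put $q_l^+=\tilde\phi(\hat p_l)-\phi(p_l)-D_lu_l$. By (20),

$$q_{l+1}=W_{l+1}q_l^++b_l+\xi_l^{\rm on},\qquad q_1=q_1^+=0.\tag{25}$$

Consider one unit in a layer $2\le l<d$, and drop its indices. Monotonicity and the Lipschitz property give

$$\tilde\phi(p+u+q)-\tilde\phi(p)=\omega(u+q)\quad\text{for some }\omega\in[0,1].$$

There are three cases.

- If the unit is critical, then $q^+=\omega q-(1-\omega)u$. By convexity, $(q^+)^2\le q^2+u^2$.
- If it is not critical and $|u|\le\theta c$, then $\tilde\phi(p+u)=\phi(p)+Du$. Hence $|q^+|\le|q|$.
- Otherwise, $q^+=\omega q+(\omega-D)u$ gives $|q^+|\le|q|+|u|$.

Let $u_l^{\rm crit}$ be the restriction of $u_l$ to the critical units. Let $u_l^{\rm tail}$ be its restriction to the coordinates with $|u_{l,j}|>\theta c_{l,j}$. The three cases imply

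$$\|q_l^+\|\le\sqrt{\|q_l\|^2+\|u_l^{\rm crit}\|^2}+\|u_l^{\rm tail}\|.\tag{26}$$

By (23), (24) and $dR/v\le m^2$,

$$\sum_l\mathbb E\|u_l^{\rm crit}\|^2\le V\mu_\theta(x),\qquad\sum_l\big(\mathbb E\|u_l^{\rm tail}\|^2\big)^{1/2}\le\sqrt{4e^{1-\Lambda}dR}\le\sqrt v.$$

An on unit with $\hat p_{l,j}<0$ is critical or displaced, and layer $1$ has no such unit. Summing (18) over a basis of vectors $g$ and using (21) gives

$$\sum_l\mathbb E\|\xi_l^{\rm on}\|^2\le V(\mu_\theta(x)+1).$$

In (25), $\xi_l^{\rm on}$ is conditionally centered and the other terms are determined by the earlier layers. Taking $L^2$ norms in (25) and (26), and applying (4), yields

$$\big(\mathbb E\|q_d\|^2\big)^{1/2}\le\sqrt{V(1+2\mu_\theta(x))}+2\sqrt v.$$

Together with (23), this bounds the $L^2$ norm of $\hat p_{d,i}-p_{d,i}$ by $4\sqrt{V(1+2\mu_\theta(x))}$, which proves (12).

*4) Probes.* The choices of probe units are independent of $(\hat p_l)_l$. The expected number of probes on a fixed set of units equals its mass.

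A probe counted in $F$ lies on a displaced unit or on one with $|p_{l,j}|\le5\theta c_{l,j}$. By (21), $\mathbb EF\le\mu_{5\theta}(x)+1$.

Conversely, every probe on a critical unit that is not displaced is counted. By (21), the displaced mass is at most $100$ with probability at least $0.99$. Condition on such a realization of $(\hat p_l)_l$. If $\mu_\theta(x)\ge300a$, then $F$ dominates a sum of independent indicators with mean at least $200a$. By Chebyshev's inequality, this sum is below $100a$ with probability at most $0.02$. ∎

### D. Proof of Theorem 1

*1) Parameters.* If $\Gamma<1/2$, every margin is below $\gamma$ and the theorem is trivial. Assume $\Gamma\ge1/2$, and first take $\mathcal C$ from (13). Choose $\theta,\gamma',v$ to be integer powers of two with

$$\frac s{10}<\theta\le\frac s5,\qquad\frac1{8\Gamma}<\gamma'\le\frac1{4\Gamma},\qquad C_2\Lambda^4\frac{\mathcal C}R\le\frac1v<2C_2\Lambda^4\frac{\mathcal C}R,$$

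where $C_2$ is a large universal constant. Put $a=\lceil\mu\rceil+1$.

If $R/v>m$, then $\epsilon$ is bounded below by a universal constant and the theorem is again trivial. Otherwise (7) applies, with constants independent of $C_2$. Since $\mathcal C/R=(1+\mu)\Gamma^2+d^2R/s^2$, a sufficiently large $C_2$ ensures (6), (11), and

$$32V(1+300a)\le\gamma'^2/400,\qquad\sqrt v\le\gamma'/2.\tag{27}$$

*2) The randomized predictor.* Draw $2\lceil2\Lambda\rceil+1$ independent sketches. The predictor's scores are the coordinatewise medians of their class readings. It *abstains* if a majority of the sketches report $F\ge100a$. Its loss is $1$ if it abstains or its scores have margin at most $2\gamma'$, and $0$ otherwise. Let $Q$ be its law.

Fix $x$. By Lemmas 2 and 3, (27), and Markov's inequality, each of the following statements fails for one actual sketch with probability at most $0.1$.

- If $\mu_\theta(x)\le300a$, the reading for a given class $i$ is within $\gamma'$ of $p_{d,i}$.
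- If $\mu_s(x)\le\mu$, then $F<100a$.
- If $\mu_\theta(x)>300a$, then $F\ge100a$.

By Hoeffding's inequality, the corresponding statements for all the medians and for the majority hold together, except with probability $(K+1)e^{-\Lambda}\le1/m$.

Suppose they hold, and let $(x,y)$ have margin at most $0$ under $f_w$. Then the predictor either abstains or has margin at most $2\gamma'$, so its loss is $1$.

Now let $(x,y)$ have margin above $\gamma$ and $\mu_s(x)\le\mu$. Then $p_d$ has margin above $1/\Gamma\ge4\gamma'$, and $\mu_\theta(x)\le300a$. The predictor does not abstain and has margin above $2\gamma'$, so its loss is $0$. Therefore

$$L_0(f_w)\le L(Q)+1/m,\qquad\hat L(Q)\le\hat L_{\gamma,s,\mu}(f_w)+1/m.\tag{28}$$

*3) The fallback.* For $\mathcal C=R^2\Gamma^2$, choose $v$ and $\gamma'$ by the same rule, set $\theta=a=1$, and never abstain. As before, we may assume $R/v\le m$. For large $C_2$, (6) holds and $4VR\le\gamma'^2/400$. Lemma 2 then supplies the accuracy statement for every $x$. Hence (28) holds with $\hat L_\gamma$.

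*4) A single prior.* Include in the predictor one bit saying whether it may abstain, together with the integers

$$d,\quad T,\quad1/v,\quad1/\theta,\quad1/\gamma',\quad a,\quad(N_l,\nu_l)_{l<d}.$$

These are $O(d)$ positive integers, each of size $O(m)$. The prior draws the bit uniformly and gives each integer the value $i$ with probability $1/(i(i+1))$. It then draws the sketches independently from the prior of Lemma 1. This prior depends only on $n,K,m$, and

$$D_{\rm KL}(Q\|P)=O(d\Lambda+\Lambda^4R/v)=O(\Lambda^8\mathcal C).$$

Inequality (2) holds for all posteriors simultaneously. Combining it with (28) proves both assertions. ∎

### E. Proof of Theorem 2

The first layer will store many codewords at small amplitude. The input selects one codeword and a direction, and the second layer decodes one bit. Notation introduced in this subsection is local to it.

*1) Parameters.* Put $b=\lceil6/\alpha\rceil$, and first suppose $\mu\ge2\cdot4^{b+1}$. Let $q\ge4$ be the largest power of two with $2q^{b+1}\le\mu$. Set

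$$H=\Big\lfloor\frac{R_0}{2q^{b+1}}\Big\rfloor,\qquad N=q^{b+1}H,\qquad n_0=\Big\lfloor\frac{N\Gamma_0^2}{(102q^2)^2}\Big\rfloor,\qquad\beta=\sqrt{N/n_0}.$$

Then $R_0/4\le N\le R_0/2$. Since $q^2\sqrt N\le R_0$, we have $n_0\ge4N^2$. Consequently,

$$102q^2/\Gamma_0\le\beta\le1/(2\sqrt N).\tag{29}$$

*2) The code.* Let $G=\mathbb F_q^b$, and let $\hat G$ be its group of additive characters, which take values $\pm1$. The monomials of degree $q-1$ in $b$ variables are linearly independent as functions on $G$. Hence there is a set $I\subset G$ with

$$|I|=\binom{q+b-2}{b-1}\ge\frac{q^{b-1}}{(b-1)!}$$

on which a homogeneous polynomial $P$ of degree $q-1$ can take arbitrarily prescribed values.

The sum $\sum_{\lambda\in\mathbb F_q}\lambda^i$ equals $0$ for $0\le i<q-1$ and $1$ for $i=q-1$. Thus $\sum_\lambda P(u+\lambda\omega)=P(\omega)$ and $\sum_\lambda(u+\lambda\omega)=0$.

Let $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ be the field trace. For any $\chi\in\hat G$, the word $C(u)=\chi(u)(-1)^{\operatorname{tr}P(u)}$ therefore satisfies

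$$\prod_{\lambda\in\mathbb F_q}C(u+\lambda\omega)=(-1)^{\operatorname{tr}P(\omega)}\qquad\text{for all }u,\omega\in G.\tag{30}$$

*3) The distribution.* Index the coordinates of $\mathbb R^N$ by $(\lambda,\xi,i)\in\mathbb F_q\times\hat G\times[H]$. Draw independent uniform masks $\pi_a\in\{\pm1\}^N$ for $a\in[n_0]$. For $\omega\in I$, define

$$g_{a,\omega}(\lambda,\xi,i)=\pi_a(\lambda,\xi,i)\,\xi(\lambda\omega),\qquad x_{a,\omega}=\big(1,\;g_{a,\omega}/\sqrt N,\;e_a\big).$$

These points are distinct and have norm $B=\sqrt3$. Let $\mathcal D$ be uniform on them, with label $1$ throughout. Their number is

$$n_0|I|\ge c_b'R_0\Gamma_0^2q^{b-5}\ge2c_\alpha(1+\mu)^{1-\alpha}R_0\Gamma_0^2\ge2m$$

for suitable positive constants, because $q>\frac12(\mu/2)^{1/(b+1)}$ and $(b-5)/(b+1)\ge1-\alpha$.

Given the sample, put $\sigma_{a,\omega}=1$ at sampled points and $\sigma_{a,\omega}=-1$ elsewhere. Choose $P_a$, as a function of these signs only, with $(-1)^{\operatorname{tr}P_a(\omega)}=\sigma_{a,\omega}$ on $I$. Form $C_a$ from $P_a$ and an independent uniform character $\chi_a$.

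Write $\hat C_a(\xi)=|G|^{-1}\sum_uC_a(u)\xi(u)$. Let $Z$ be the matrix with columns

$$Z_a(\lambda,\xi,i)=\beta\,\pi_a(\lambda,\xi,i)\,\hat C_a(\xi)/\sqrt{qH}.$$

By Parseval's identity, $\|Z_a\|=\beta$. Condition on the sampled index pairs. The columns are then independent, and the masks make their second-moment matrices diagonal. Multiplication by $\chi_a$ shifts the spectrum uniformly, so $\mathbb EZ_aZ_a^T=\beta^2I/N$.

By (3) and (29), $\|Z\|^2\le2$ except with probability $N(e/4)^{4N}<0.1$. By averaging, we can fix the masks so that, with probability at least $0.9$ over the sample, some choice of characters gives $\|Z\|^2\le2$.

*4) The first layer.* Use one constant unit, which copies the first input coordinate, and $2N$ units with pre-activations $\pm(g_{a,\omega}/\sqrt N+Z_a)$. The matrix $W_1$ has rank $N+1$ and norm at most $\sqrt6$.

Write the activations as $(t_0,t_+,t_-)$ and define

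$$L(t_0,t_+,t_-)=t_++t_--t_0\mathbf 1/\sqrt N.$$

Then $\|L\|=\sqrt3$. Every entry of $Z_a$ has magnitude at most $1/\sqrt N$, so $L$ returns the entrywise product $g_{a,\omega}\odot Z_a$.

*5) The decoder.* The matrix $U$ with entries $U_{u,(\lambda,\xi,i)}=\xi(u)/\sqrt N$ has orthonormal rows. Fourier inversion gives

$$\big(U(g_{a,\omega}\odot Z_a)\big)_u=\tau S_u,\qquad S_u=\sum_\lambda C_a(u+\lambda\omega),\qquad\tau=\frac{\beta}{q\sqrt{|G|}}.$$

Since $q$ is even, the product of $q$ signs with sum $S$ equals

$$\operatorname{par}(S)=1-\phi(S+q)+2\sum_{i=1}^{q-1}(-1)^{i+1}\phi(S+q-2i).$$

Give the second layer a constant unit and, for each $u\in G$ and $0\le i<q$, a unit with pre-activation $\tau(S_u+q-2i)$. The matrix $W_2$ consists of $q$ stacked copies of $UL$, together with weights from the constant unit. Therefore

$$\operatorname{rank}W_2\le q^b+1,\qquad\|W_2\|\le\sqrt{3q}+\beta\sqrt q+1\le4\sqrt q.$$

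Let the second output be zero, and let the first be

$$\frac{\tau}{\sqrt{|G|}}\sum_u\operatorname{par}(S_u)=\frac\beta q\,\sigma_{a,\omega},$$

where the equality is (30). This defines $W_3$, with rank one and norm at most $3\sqrt q$.

*6) Verification.* Take $\gamma=\beta/(2q)$. Every sampled point has margin $2\gamma$. Every other point is misclassified, so $L_0(f_w)\ge1/2$. Stable rank is at most rank, and hence

$$R\le N+q^b+3\le R_0,\qquad\mu_1(x)\le r_2+r_3\le q^b+2\le\mu,\qquad\Gamma\le102q^2/\beta\le\Gamma_0.$$

Rescaling the last layer makes $\gamma=1$ without changing these quantities.

*7) Small $\mu$.* If $\mu<2\cdot4^{b+1}$, take $N=\lfloor R_0/2\rfloor$ and define $n_0,\beta$ as above with $q=1$. Use one point for each $a$, with $g_a=\pi_a$ and $Z_a=\beta\sigma_a\pi_a/\sqrt N$. The bound on $\|Z\|$ and the first layer are unchanged.

Take $\mathbf 1^TL/\sqrt N$ as the first output row and zero as the second. This depth-two network outputs $(\beta\sigma_a,0)$ and has zero kink mass. It satisfies $R\le N+2\le R_0$ and, at $\gamma=\beta/2$, $\Gamma\le\Gamma_0$. Since $\mu$ is bounded in terms of $\alpha$, decreasing $c_\alpha$ ensures $n_0\ge2m$. The conclusion follows as in step 6. ∎
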